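# A Short Proof of the Ockham Efficiency Theorem for Countable-State Stochastic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ockham's razor tells a scientist to assert no theory but the simplest one compatible with the data. Kelly and Mayo-Wilson defend that advice, even against competitors who randomize, by means of the *Ockham Efficiency Theorem*. It concerns problems in which each theory specifies a finite set of effects from a countable stock, and countable-state methods that converge to the truth in probability. Among such methods, the ones that follow the razor, and keep a theory while it remains simplest, are exactly the ones that are efficient at every stage, and exactly the ones that are never weakly dominated. Methods are compared by worst-case expected losses within each complexity class, and the losses must include either retraction times or both errors and retractions. This paper gives a short, self-contained proof of the theorem with no added hypothesis. Nature can make any convergent competitor repeat the Ockham answers of a given world, as late as she likes and with probability as high as she likes, without changing which theory is true. That one construction handles all three losses. It also shows that the theorem survives when methods are compared theory by theory.

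## 1 Introduction

An astronomer postulates no further planet until an orbit calls for one, and a physicist keeps a conservation law until some reaction breaks it. Neither has any assurance that the next observation will be kind. What, then, does their preference for simple theories contribute to finding true ones?

Formal learning theorists answer by counting the costs of inquiry. A method that converges to the truth can be led from one conjecture to another by data that favor each in turn for long enough (Putnam 1965, Gold 1967). Some changes of mind are therefore unavoidable, and a method that makes no others must choose its conjectures in a particular way (Schulte 1999, Luo and Schulte 2005). Kelly and Glymour (2004) and Kelly (2007) developed this thought into a defense of Ockham's razor for deterministic methods.

Kelly and Mayo-Wilson (2008) extended the defense to stochastic methods whose states may be arbitrarily correlated over time. Their proof calculates upper and lower bounds on loss in each complexity class. It uses an auxiliary notion of loss "in probability," five inductions on complexity (their Propositions 19–22 and 24), and further results on conditioning and on splitting suprema. One may reasonably ask:

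> Can an Ockham method be compared with its competitors without calculating anyone's worst-case loss?

It can. Take any world and list the theories that are uniquely simplest as its data arrive. An Ockham method errs only by asserting items on that list, and if it is stalwart it retracts each of them at most once. But nature can make any convergent competitor recite the whole list, with high probability, in another world in which the same theory is true. The competitor then errs as often, retracts as often, and retracts later. The probability estimate required is a union bound. There is no induction on complexity and no loss in probability, and the efficiency argument treats all complexity classes alike.

The result proved is the main theorem, Theorem 1, of Kelly and Mayo-Wilson (2008), cited below as KM. Their Theorem 2, a variant for problems with "no short paths," is not treated. A later version of their work appeared as Kelly and Mayo-Wilson (2010a). The definitions and detailed comparisons here refer to the 2008 text; I have not checked them against the journal text.

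Several ingredients are inherited. The forcing construction is the Putnam–Gold argument, whose probabilistic form appears in KM and in Kelly and Mayo-Wilson (2010b). Comparing methods by forcible sequences of answers is an idea found, for deterministic methods, in Genin and Kelly (2015). The converse direction follows KM's plan of switching methods at a first violation, and it reproves, in a sentence each, the observations in their Propositions 5 and 23. The simplification comes from forcing the Ockham method's *own* list, repetitions included, so that one event settles errors, retractions, and times together. No result from any of these papers is assumed.

## 2 Stochastic Empirical Inquiry

Sections 2 through 4.3 restate KM's definitions in lighter notation.

### 2.1 Worlds and Theories

Fix a countable set $E$ of *effects* and a nonempty family $K$ of finite subsets of $E$. A *world* is an infinite sequence $w$ of disjoint subsets of $E$ whose union $S_w$ belongs to $K$. Members of $K$ are *theories*, and $S$ is *true* in $w$ when $S=S_w$. An *answer* is a theory or the symbol '?'.

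An *input* is a finite initial segment $e=w|i$ of a world. Write $l(e)$ for its length, $S_e$ for the union of its entries, and $d\le e$ when $d$ is an initial segment of $e$. Let $W_e$ be the set of worlds extending $e$, and let
$$K_e=\{S\in K: S_e\subseteq S\}.$$
For $S\in K_e$, let $e^S$ be the world that continues $e$ with $S\setminus S_e$ and then with $\emptyset$ forever. The theory true in $e^S$ is $S$.

### 2.2 Methods and States of Inquiry

A *method* $\mathcal M$ consists of random states $X_e$, one for each input, together with an output function $\alpha$. The states are defined on a common probability space and take values in a countable set. The initial state is constant, and no independence is assumed. The answer at $e$ is $\mathcal M_e=\alpha(e,X_e)$.

A *state of inquiry* at $e$ is a pair $P=(\mathcal M,s)$, where $s$ is a value of the history $(X_d:d\le e)$ that has positive probability. Write $P_d$ for $\mathcal M_d$. **All probabilities and expectations concerning $P$ are conditional on its history $s$.** In particular, the answers $P_d$ with $d\le e$ are constants. Those with $d<e$ make up the *past* of $P$.

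## 3 Methodological Properties

### 3.1 Empirical Simplicity

The *complexity* $c_e(S)$ of $S\in K_e$ is the greatest $n$ for which $K_e$ contains a chain $S_0\subsetneq\dots\subsetneq S_n=S$. The *complexity classes* are
$$C_e(n)=\{w\in W_e:c_e(S_w)=n\}.$$
So $C_e(0)$ consists of the worlds whose true theory is minimal in $K_e$.

Theories are finite, so every member of $K_e$ includes a minimal member. Hence a uniquely minimal member is the same thing as a least member. Let $o(e)$ be the least member of $K_e$ if there is one, and '?' otherwise. Since $K_e\subseteq K_d$ whenever $d\le e$, we have:
$$\text{if } d\le e \text{ and } o(d)\in K_e,\text{ then } o(e)=o(d). \tag{1}$$

Given $w\in W_e$, choose $N\ge l(e)$ with $S_{w|N}=S_w$. Then $o(w|i)=S_w$ for all $i\ge N$. The *Ockham list* of $w$ is the sequence $o(w|i)$, for $l(e)\le i\le N$, with each '?' deleted and with repetitions kept. Each entry is least in a subfamily of $K_e$ that contains all later entries, so the list has the form
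$$R_1\subseteq\dots\subseteq R_m=S_w,\qquad R_i\in K_e. \tag{2}$$
Let $u$ be the number of entries false in $w$, and let $v$ be the number of distinct theories among those false entries.

### 3.2 Ockham's Razor and Stalwartness

There are two kinds of *violation* at an input $d$:

- An *Ockham violation* is an answer other than '?' or $o(d)$.
- A *stalwartness violation* is an answer other than $o(d)$ when $o(d)$ is a theory and was the answer at the preceding stage.

A method is *always Ockham and stalwart* if violations have probability zero at every input. Call a state of inquiry at $e$ *regular* if violations have probability zero at every initial segment of every world in $W_e$. This includes the segments in its past.

### 3.3 Consistency

A method is *consistent* if $\Pr(\mathcal M_{w|i}=S_w)\to1$ in every world $w$. A state of inquiry $P$ at $e$ is *consistent* if $\Pr(P_{w|i}=S_w)\to1$ in every $w\in W_e$.

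Since $\Pr(A\mid D)\le\Pr(A)/\Pr(D)$, every state of inquiry of a consistent method is consistent. For the same reason, every state of inquiry of an always Ockham and stalwart method is regular.

## 4 Efficiency of Empirical Inquiry

### 4.1 Errors, Retractions, and Retraction Times

The answer of $P$ at *stage* $i$ in $w$ is $a_i=P_{w|i}$. It is an *error* if it is a false theory. A *retraction* of $a_{i-1}$ occurs at stage $i\ge1$ if $a_{i-1}$ is a theory and $a_i\ne a_{i-1}$. Let $\epsilon(P,w)$ and $\rho(P,w)$ be the total numbers of errors and retractions.

A *local loss* $\gamma$ assigns to each stage a real charge that depends on the world and the answers so far. The local loss $\rho$ charges 1 for a retraction and 0 otherwise, and $\gamma\le\rho$ means that $\gamma$ never charges more than $\rho$. Let $\tau^\gamma_j(P,w)$ be the first stage at which the accumulated $\gamma$-charge is at least $j$, or 0 if there is no such stage.

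All these quantities are nonnegative. They are measurable because each is a pointwise limit of functions of finitely many answers.

### 4.2 Rankings

Let $P,Q$ be states of inquiry at $e$. For $\lambda\in\{\epsilon,\rho\}$, write $P\le^\lambda_n Q$ when
$$\sup_{w\in C_e(n)}\mathsf{Exp}\,\lambda(P,w)\ \le\ \sup_{w\in C_e(n)}\mathsf{Exp}\,\lambda(Q,w).$$
Write $P\le^\tau_nQ$ when for each $w\in C_e(n)$ there are $w'\in C_e(n)$ and $\gamma\le\rho$ such that
$$\mathsf{Exp}\,\tau^\rho_j(P,w)\ \le\ \mathsf{Exp}\,\tau^\gamma_j(Q,w')\quad\text{for all } j\le\omega. \tag{3}$$
The left side of (3) vanishes for $j=0$ and $j=\omega$, so only positive integers $j$ matter. In an empty class, all three comparisons hold trivially.

For $\Gamma\subseteq\{\epsilon,\rho,\tau\}$, write $P\le^\Gamma Q$ when $P\le^\lambda_nQ$ for all $\lambda\in\Gamma$ and all $n$. Write $P<^\Gamma Q$ when $P\le^\Gamma Q$ but not $Q\le^\Gamma P$.

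### 4.3 Switching Methods and Efficiency

The *hybrid* $P\star Q$ results from overwriting the output function of $Q$ at inputs $d<e$ with the answers $P_d$. It has the past of $P$, and it is consistent if $Q$ is.

Say that $P$ is *$\Gamma$-efficient* if $P\le^\Gamma P\star Q$ for every consistent $Q$ at $e$. Say that $P$ is *weakly $\Gamma$-dominated* if $P\star Q<^\Gamma P$ for some consistent $Q$ at $e$. A method has a property *perfectly* if all its states of inquiry, at all inputs, have that property.

### 4.4 The Ockham Efficiency Theorem

**Theorem 1 (Kelly and Mayo-Wilson).** *Let $\mathcal M$ be consistent, and let $\Gamma\subseteq\{\epsilon,\rho,\tau\}$ contain $\tau$ or contain both $\epsilon$ and $\rho$. The following are equivalent.*

1. *$\mathcal M$ is always Ockham and stalwart.*
2. *$\mathcal M$ is perfectly $\Gamma$-efficient.*
3. *$\mathcal M$ is perfectly weakly $\Gamma$-undominated.*

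The proof uses two propositions, proved in Sections 6 and 7. Proposition 1 bounds the losses of a regular state by its Ockham list. Proposition 2 makes a consistent state recite that list. Throughout, $k=l(e)$.

**Proof of 1 ⇒ 2.** By Sections 3.3 and 4.3, it suffices to prove the following.

> **Claim.** If $P$ is regular at $e$, and $Q$ is consistent at $e$ with the same past, then $P\le^\lambda_nQ$ for all $\lambda\in\{\epsilon,\rho,\tau\}$ and all $n$.

Fix $w\in C_e(n)$, with $N$, the list (2), and $u,v$ as in Section 3.1. Let $q$ be the number of errors of $P$ in $w$ before stage $k$, and let $b$ be the number of its retractions through stage $k$. Both are constants. By Proposition 1, almost surely
$$\epsilon(P,w)\le q+u,\qquad \rho(P,w)\le b+v,\qquad \tau^\rho_j(P,w)\le N\ \text{ for all } j. \tag{4}$$

Let $0<\delta\le\frac12$. Proposition 2(b) gives a world $w'\in W_e$ with $S_{w'}=S_w$, and stages $2N<t_1<\dots<t_m$, such that the event
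$$G=[\,Q_{w'|t_i}=R_i\text{ for every } i\,]$$
has probability greater than $1-\delta$. The same theory is true in $w$ and $w'$, so $w'\in C_e(n)$.

First we match the early retractions:

> $(*)$ In $w'$, almost surely $Q$ makes at least $b$ retractions, and for $j\le b$ its $j$th comes no earlier than the $j$th of $P$. On $G$, these $b$ retractions occur by stage $t_1$.

Retractions before stage $k$ belong to the common past. Suppose $P$ also retracts at stage $k$. The theory it drops is the answer of $Q$ at stage $k-1$, and by Proposition 1(a) it lies outside $K_e$. So it differs from $S_{w'}$ and from $R_1$. Hence $Q$ drops it at some stage $\ge k$: almost surely, by Proposition 2(a), and no later than $t_1$ on $G$. This proves $(*)$.

*Errors and retractions.* On $G$, the competitor $Q$ makes $q$ errors before stage $k$ and $u$ more at the stages $t_i$. It makes $b$ retractions by stage $t_1$. It makes at least $v$ more afterwards, because the list changes value $v$ times. So by (4), for $\lambda\in\{\epsilon,\rho\}$,
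$$\mathsf{Exp}\,\lambda(Q,w')\ \ge\ (1-\delta)\,\mathsf{Exp}\,\lambda(P,w).$$
Since $\delta$ can be arbitrarily small and $w\in C_e(n)$ is arbitrary, $P\le^\lambda_nQ$.

*Retraction times.* Let $\gamma$ charge 1 for each retraction that is among the first $b$ or occurs after stage $2N$, and 0 otherwise. Then $\gamma\le\rho$, and (3) holds for every $j$:

- For $j\le b$, it follows from $(*)$.
- For $b<j\le b+v$, the $j$th charged retraction of $Q$ exists on $G$ and occurs after stage $2N$. So the right side of (3) is at least $\frac12\cdot2N=N$, which bounds the left side by (4).
- For $j>b+v$, the left side is 0 by (4).

This proves the Claim.

**Proof of 2 ⇒ 3.** If $P\le^\Gamma P\star Q$, then $P\star Q<^\Gamma P$ fails by definition.

**Proof of 3 ⇒ 1.** Suppose 1 fails, and let $e$ be a shortest input at which a violation has positive probability. There are only countably many histories, so some state of inquiry $Q=(\mathcal M,s)$ at $e$ commits a violation at $e$. It is consistent, and by the choice of $e$ it commits no earlier violation.

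Let $O$ be the state of inquiry at $e$ of the one-state method that answers $o(d)$ at each $d$. It is consistent, since $o(w|i)=S_w$ for large $i$. Put $P=Q\star O$. The answer $o(d)$ is never a violation, so $P$ is regular, and the Claim gives $P\le^\Gamma Q$. We show that $Q\not\le^\tau_0P$, and that $Q\not\le^\lambda_0P$ for some $\lambda\in\{\epsilon,\rho\}$. By the assumption on $\Gamma$, it follows that $Q\star O<^\Gamma Q$, so 3 fails.

Let $b$ be the number of retractions of $P$ through stage $k$. In any $w'\in C_e(0)$, the true theory is minimal in $K_e$, so (2) forces $u=v=0$. By Proposition 1, $P$ makes no error from stage $k$ on and no retraction after stage $k$. A local loss $\gamma\le\rho$ can make a positive charge only at a retraction, and charges at most 1 there. Hence, for all $w'\in C_e(0)$, all $\gamma\le\rho$, and all $j\ge1$,
$$\rho(P,w')=b,\qquad\tau^\gamma_j(P,w')\le k,\qquad\tau^\gamma_{b+1}(P,w')=0. \tag{5}$$

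*Case A: $Q$ violates stalwartness at $e$.* Then $Q$ retracts $o(e)$ at stage $k$, while $P$ keeps it. So throughout the nonempty class $C_e(0)$, $Q$ makes a $(b+1)$th retraction at stage $k>0$. By (5), $Q\not\le^\rho_0P$ and $Q\not\le^\tau_0P$.

*Case B: $Q$ violates Ockham's razor at $e$.* Its answer at $e$ is a theory $A\ne o(e)$, so $K_e$ has a minimal member $S\neq A$. Let $w=e^S\in C_e(0)$.

Each theory in the common past is $o(d)$ for some $d<e$. By (1), it is either least in $K_e$, and so true throughout $C_e(0)$, or outside $K_e$, and so false throughout $C_e(0)$. Hence $P$ makes the same number $q$ of errors in every world of $C_e(0)$. But $Q$ makes at least $q+1$ errors in $w$, so $Q\not\le^\epsilon_0P$.

Let $j-1$ be the number of retractions of $Q$ through stage $k$. By Proposition 2(a), $Q$ almost surely retracts $A$ after stage $k$ in $w$. So $\mathsf{Exp}\,\tau^\rho_j(Q,w)\ge k+1$, and (5) gives $Q\not\le^\tau_0P$. $\square$

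## 5 Efficiency Theory by Theory

The proof never uses the numerical value of a positive complexity. It therefore applies to other ways of grouping worlds.

**Corollary.** *For each $e$, partition $K_e$ so that no cell contains both a minimal and a non-minimal member. In the rankings, replace the complexity classes by the sets $\{w\in W_e:S_w\in B\}$, where $B$ is a cell. Then Theorem 1 still holds, under the same assumptions on $\mathcal M$ and $\Gamma$. In particular, it holds when each theory is a cell by itself.*

**Proof.** In the Claim, $S_{w'}=S_w$, so $w'$ stays in the class of $w$. In the proof of 3 ⇒ 1, use the cell of $o(e)$ in Case A and the cell of $S$ in Case B. The corresponding class is a nonempty subset of $C_e(0)$, so the same comparisons apply. $\square$

## 6 Upper Loss Bounds

**Proposition 1.** *Let $P$ be regular at $e$, let $k=l(e)$, and let $w\in W_e$, with $N,u,v$ as in Section 3.1. Almost surely, in $w$:*

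*(a) a theory that $P$ retracts at stage $i$ lies outside $K_{w|i}$;*

*(b) $P$ makes at most $u$ errors from stage $k$ on, at most $v$ retractions after stage $k$, and no retraction after stage $N$.*

**Proof.** There are countably many stages, so almost surely no violation occurs along $w$. In that event, every theory produced at a stage $i$ is $o(w|i)$.

Suppose $R$ is retracted at stage $i$. Then $R=o(w|(i-1))$. If $R$ were in $K_{w|i}$, then (1) would give $o(w|i)=R$, and the retraction would violate stalwartness. This proves (a).

By (a), a retracted theory is false and is never produced again. False theories are produced only before stage $N$, and each one produced at a stage $\ge k$ is that stage's entry on the Ockham list. These facts give (b). $\square$

## 7 Lower Loss Bounds

**Proposition 2.** *Let $Q$ be consistent at $e$, and let $k=l(e)$.*

*(a) In each $w\in W_e$, almost surely $Q$ answers $S_w$ at some stage after $k$.*

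*(b) Let $R_1\subseteq\dots\subseteq R_m$ belong to $K_e$, where $m\ge1$. Let $L\ge k$ and $\delta>0$. Then there are a world $w'\in W_e$ with $S_{w'}=R_m$ and stages $L<t_1<\dots<t_m$ such that*
$$\Pr(Q_{w'|t_i}=R_i\text{ for every }i)>1-\delta.$$

**Proof.** (a) For every $i>k$, the probability of failure is at most $\Pr(Q_{w|i}\ne S_w)$, which tends to 0.

(b) Put $d_0=e$. Given $d_{i-1}\ge e$ with $S_{d_{i-1}}\subseteq R_i$, apply consistency in the world $(d_{i-1})^{R_i}$. It yields an initial segment $d_i$ of that world, longer than $d_{i-1}$ and of length greater than $L$, such that
$$\Pr(Q_{d_i}\ne R_i)<\delta/m.$$
For $i<m$ we have $S_{d_i}\subseteq R_i\subseteq R_{i+1}$, so the construction continues. The last world, $w'=(d_{m-1})^{R_m}$, extends every $d_i$. Put $t_i=l(d_i)$ and add the $m$ probabilities of failure. $\square$

## References

Genin, K. and Kelly, K. T. (2015). Theory choice, theory change, and inductive truth-conduciveness. *Proceedings of TARK 2015*.

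Gold, E. M. (1967). Language identification in the limit. *Information and Control* 10, 447–474.

Kelly, K. T. (2007). Ockham's razor, empirical complexity, and truth-finding efficiency. *Theoretical Computer Science* 383, 270–289.

Kelly, K. T. and Glymour, C. (2004). Why probability does not capture the logic of scientific justification. In C. Hitchcock (ed.), *Contemporary Debates in Philosophy of Science*. Blackwell.

Kelly, K. T. and Mayo-Wilson, C. (2008). Ockham efficiency theorem for empirical methods conceived as empirically-driven, countable-state stochastic processes. Manuscript, November 29.

Kelly, K. T. and Mayo-Wilson, C. (2010a). Ockham efficiency theorem for stochastic empirical methods. *Journal of Philosophical Logic* 39, 679–712.

Kelly, K. T. and Mayo-Wilson, C. (2010b). Causal conclusions that flip repeatedly and their justification. *Proceedings of UAI 2010*. arXiv:1203.3488.

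Luo, W. and Schulte, O. (2005). Mind change efficient learning. *Proceedings of COLT 2005*.

Putnam, H. (1965). Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic* 30, 49–57.

Schulte, O. (1999). Means-ends epistemology. *British Journal for the Philosophy of Science* 50, 1–31.
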